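\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Proximal determination of convex functions in Banach spaces:\\
the critical smoothness exponent is $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Hilbert space, a convex function finite at the origin can be recovered, up to a constant, from the norm of its proximal mapping. We prove this result, and the underlying comparison principle, in every Banach space with modulus of smoothness of power type $3/2$. The exponent is optimal: the result holds in all closed subspaces of $L^p$, $1<p<\infty$, if and only if $p\geq 3/2$, and it fails in $\ell^p$ itself for $p<\sqrt2$. For functions bounded on bounded sets, uniform smoothness is enough.
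\end{abstract}

\section{Introduction}

Let $X$ be a real reflexive Banach space, and let $\Gamma_0(X)$ be the class of proper, lower semicontinuous, convex functions $X\to\R\cup\{+\infty\}$. The proximal mapping of $f\in\Gamma_0(X)$ is
\[
\Prox_f(x)=\argmin_{y\in X}\Big\{f(y)+\frac12\|x-y\|^2\Big\}.
\]
If the norm is strictly convex, this set is a single point $\prox_f(x)$. Moreau \cite{Moreau} showed that, in a Hilbert space, $\prox_f$ determines $f$ up to a constant. Vilches \cite{Vilches} found that one real number for each $x$ suffices:

\begin{Theorem}[Vilches]\label{Vilches}
Let $X$ be a Hilbert space, $f,g\in\Gamma_0(X)$ and $x_0\in\dom f\cap\dom g$. If
\[
\dist(x_0,\Prox_f(x))=\dist(x_0,\Prox_g(x))\quad\text{for all }x\in X,
\]
then $f-f(x_0)=g-g(x_0)$.
\end{Theorem}

\noindent His proof writes $\prox_f-x_0$ as the gradient of a convex function bounded from below, and uses the fact that such functions are determined by their slopes \cite{BCD,PSV}. Determination by slopes has since been extended to Banach spaces \cite{TZ}, to metric spaces \cite{DS,DLS,IZ} and to some functions unbounded from below \cite{DST}, and it has been made quantitative \cite{DD}. These results do not carry Theorem \ref{Vilches} to Banach spaces, where the proximal mapping is no longer a gradient (see \cite{CR} for what remains of Moreau's decomposition). We know of no earlier version of Theorem \ref{Vilches} for non-Hilbertian norms.

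Say that $X$ has the \emph{proximal determination property} if the statement of Theorem \ref{Vilches} is true in $X$. We find the exact power type of the modulus of smoothness $\rho_X$ that guarantees this property.

\begin{Theorem}\label{intro}
\begin{itemize}
\item[(a)] Every Banach space with $\rho_X(\tau)=O(\tau^{3/2})$ as $\tau\to0$ has the proximal determination property.
\item[(b)] For every $p\in(1,3/2)$, the property fails in some two-dimensional subspace $X$ of $\ell^p_3$. This space is strictly convex and satisfies $\rho_X(\tau)=O(\tau^p)$.
\item[(c)] For every $p\in(1,\sqrt2)$, the property fails in $\ell^p$ and in $\ell^p_n$, $n\geq2$.
\end{itemize}
\end{Theorem}

Section \ref{Prelim} introduces proximal mappings with general kernels. Section \ref{Comparison} proves a comparison principle for them (Theorem \ref{comp}), which also covers functions bounded on bounded sets in any uniformly smooth space. Section \ref{Determination} deduces the determination result (Theorem \ref{det}) and constructs the counterexamples (Theorem \ref{counter}).

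\section{Preliminaries}\label{Prelim}

The norm of $X^*$ is also written $\|\cdot\|$, and $B_R$ is the closed ball of radius $R$ about $0\in X$. The conjugate of $g\in\Gamma_0(X)$ is $g^*(\xi)=\sup_y\{\langle\xi,y\rangle-g(y)\}$. We have $g^{**}=g$, and $\xi\in\partial g(y)$ is equivalent to $y\in\partial g^*(\xi)$. The modulus of smoothness is
\[
\rho_X(\tau)=\sup\Big\{\tfrac12\big(\|v+h\|+\|v-h\|\big)-1:\ \|v\|=1,\ \|h\|\leq\tau\Big\},
\]
and $X$ is uniformly smooth if $\rho_X(\tau)=o(\tau)$. In that case $X$ is reflexive, and the duality mapping $J=\nabla\frac12\|\cdot\|^2$ is uniformly continuous on bounded sets. Closed subspaces of $L^p(\mu)$, $1<p<\infty$, are strictly convex and satisfy $\rho_X(\tau)=O(\tau^{\min\{p,2\}})$; see \cite[Section 1.e]{LT}.

A \emph{kernel} is a continuous, convex, G\^ateaux differentiable function $\theta\colon X\to\R$ with $\theta(v)/\|v\|\to\infty$ as $\|v\|\to\infty$. Following \cite{Wexler,CR}, put
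\[
\Prox^\theta_f(x)=\argmin_{y\in X}\{f(y)+\theta(x-y)\}.
\]
By reflexivity this set is nonempty, convex and weakly compact, so distances to it are attained. Minimizing $\theta-\xi$ for $\xi\in X^*$ shows that $\nabla\theta\colon X\to X^*$ is onto. The sum rule gives
\begin{equation}\label{opt}
y\in\Prox_f^\theta(x)\iff\nabla\theta(x-y)\in\partial f(y).
\end{equation}
Let $D(v,h)=\theta(v+h)-\theta(v)-\langle\nabla\theta(v),h\rangle\geq0$. For $P\geq0$ and $d>0$, define
\[
\omega(P,d)=\sup\big\{D(v,h)/\|h\|:\ \|\nabla\theta(v)\|\leq P,\ 0<\|h\|\leq d\big\},
\]
which is nondecreasing in both variables. We call $\theta$ \emph{tame} if there is $\alpha\in(0,1)$ such that, for every $R>0$, some $K>0$ satisfies
\begin{equation}\label{tame}
\omega(P,d)\leq K\big((1+P)d\big)^\alpha\quad\text{for all }P\geq0,\ 0<d\leq2R.
\end{equation}

\begin{proposition}\label{power}
Let $\gamma>1$. If $\rho_X(\tau)=O(\tau^{2-1/\gamma})$, then $\theta=\frac1\gamma\|\cdot\|^\gamma$ is a tame kernel.
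\end{proposition}

\begin{proof}
The space is uniformly smooth, so $\theta$ is a kernel, and $\|\nabla\theta(v)\|=\|v\|^{\gamma-1}$. Put $\alpha=1-1/\gamma$. We claim that, with $C$ denoting constants that depend only on $X$ and $\gamma$,
\[
D(v,h)\leq C\big(\|v\|^{\gamma-1-\alpha}\|h\|^{1+\alpha}+\|h\|^\gamma\big).
\]
This is clear for $v=0$, so by homogeneity we may take $\|v\|=1$. Let $j=\nabla\theta(v)$. If $\|h\|\geq1/2$, then $D(v,h)\leq(1+\|h\|)^\gamma+\|h\|\leq C\|h\|^\gamma$. If $\|h\|\leq1/2$, Taylor's formula and the inequality $\|v-h\|\geq1-\langle j,h\rangle$ give
\[
D(v,h)\leq\|v+h\|-1-\langle j,h\rangle+C\|h\|^2\leq2\rho_X(\|h\|)+C\|h\|^2\leq C\|h\|^{1+\alpha}.
\]
This proves the claim. As $\gamma-1-\alpha=\alpha(\gamma-1)$, we get $\omega(P,d)\leq C(P^\alpha d^\alpha+d^{\gamma-1})$. Since $\gamma-1\geq\alpha$, \eqref{tame} follows.
\end{proof}

We will produce points in the graph of $\partial g$ by the following standard device.

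\begin{proposition}\label{dual}
Let $g\in\Gamma_0(X)$, $c\in X$, $\xi_0\in X^*$ and $s>0$. If $\xi$ minimizes $g^*-\langle\cdot,c\rangle+s\|\cdot-\xi_0\|$, then $\xi\in\partial g(y)$ for some $y$ with $\|y-c\|\leq s$.
\end{proposition}

\begin{proof}
The sum rule gives $0\in\partial g^*(\xi)-c+B_s$.
\end{proof}

\section{Comparison principles}\label{Comparison}

For the quadratic kernel on a Hilbert space, the next theorem gives \cite[Theorem 3.1]{Vilches}.

\begin{Theorem}\label{comp}
Let $\theta$ be a kernel on a reflexive space $X$, and let $f,g\in\Gamma_0(X)$ and $x_0\in\dom g$ satisfy
\begin{equation}\label{hyp}
\dist(x_0,\Prox^\theta_f(x))\leq\dist(x_0,\Prox^\theta_g(x))\quad\text{for all }x\in X.
\end{equation}
Assume one of the following:
\begin{itemize}
\item[(A)] $\theta$ is tame;
\item[(B)] $\lim_{d\to0}\omega(P,d)=0$ for every $P$, and $g$ is bounded on bounded sets.
\end{itemize}
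Then $x_0\in\dom f$ and $g-g(x_0)\leq f-f(x_0)$.
\end{Theorem}

Two devices in the proof come from the literature on slopes: multiplying one function by a factor $1+t$, and building a descent sequence from Ekeland-type steps (see \cite{DLS,IZ}). Here each use of \eqref{hyp} causes an error that grows with the size of a subgradient. We control that size by the derivative of a penalized supremum $E(t)$. This gives a differential inequality that no positive finite function can satisfy near $t=0$.

\begin{proof}
We may assume $x_0=0$ and $g(0)=0$, so that $g^*\geq0$. It suffices to prove $g\leq f$ under the extra assumption $f(0)\in(0,+\infty]$. Indeed, applying this to $f-c$ gives $g+c\leq f$ for every real $c<f(0)$. Since $f$ is proper, both conclusions follow.

Fix any $R>0$ such that $B_R$ meets $\dom f$. Call $(\xi,z,r)$ \emph{admissible} if $\xi\in\dom g^*$, $0<r\leq R$ and $z\in B_r\cap\dom f$. For $0<t\leq1$, put
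\[
W(\xi,z)=\langle\xi,z\rangle-f(z),\qquad
Q_t(\xi,z,r)=\frac{W(\xi,z)-(1+t)g^*(\xi)}{r}-\frac t2\|\xi\|,
\]
and let $E(t)$ be the supremum of $Q_t$ over admissible triples. Each $Q_t$ is affine in $t$, and
\begin{equation}\label{mono}
Q_t(\xi,z,r)+\frac{t-t'}2\|\xi\|\leq Q_{t'}(\xi,z,r)\leq E(t')\quad\text{for }0<t'<t.
\end{equation}
So $E$ is convex and nonincreasing. Our aim is to show that $E\leq0$.

\medskip\noindent\emph{Step 1: if $\xi\in\partial g(y)$, there is $z'\in\dom f$ such that}
\begin{equation}\label{exchange}
\|z'\|\leq\|y\|,\qquad W(\xi,z)\leq W(\xi,z')+d\,\omega(\|\xi\|,d)\quad\text{whenever }z\in\dom f,\ \|z-y\|\leq d.
\end{equation}
Choose $v$ with $\nabla\theta(v)=\xi$ and let $x=y+v$. By \eqref{opt}, $y\in\Prox_g^\theta(x)$. By \eqref{hyp}, some $z'\in\Prox_f^\theta(x)$ has $\|z'\|\leq\|y\|$. Its minimality gives
\[
f(z')-f(z)\leq\theta(v+y-z)-\theta(v+y-z')=\langle\xi,z'-z\rangle+D(v,y-z)-D(v,y-z').
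\]
Since $D\geq0$, \eqref{exchange} follows.

\medskip\noindent\emph{Step 2: $E(t)<\infty$ for every $t\in(0,1]$.}
Under (B), the function $g-f$ is bounded above on $B_R$. It is negative near $0$, because $g$ is continuous and $f$ is lower semicontinuous. Hence $rQ_t(\xi,z,r)\leq g(z)-f(z)\leq Cr$ for some constant $C$.

Assume (A). Let $(\xi_0,z_0,r_0)$ be admissible, and put $\lambda=(1+t/2)^{-1}$ and $r_k=\lambda^kr_0$. Given $\xi_k$, let $\xi_{k+1}$ minimize the coercive function $g^*+r_{k+1}\|\cdot-\xi_k\|$. Then
\begin{equation}\label{descent}
r_{k+1}\|\xi_{k+1}-\xi_k\|\leq g^*(\xi_k)-g^*(\xi_{k+1}).
\end{equation}
So the nonnegative numbers $V_k=g^*(\xi_k)+r_k\|\xi_k\|$ satisfy $V_{k+1}\leq V_k-(1-\lambda)r_k\|\xi_k\|$. In particular, $r_k\|\xi_k\|\leq V_0$ and $r_k\|\xi_k\|\to0$.

By Proposition \ref{dual}, $\xi_{k+1}\in\partial g(y_{k+1})$ for some $y_{k+1}\in B_{r_{k+1}}$. Let $z_{k+1}\in B_{r_{k+1}}$ be the point that Step 1 assigns to this pair. We have $\|z_k-y_{k+1}\|\leq2r_k$. Also $2r_k\leq3r_{k+1}$, so $2r_k(1+\|\xi_{k+1}\|)\leq2R+3V_0$. By \eqref{exchange}, \eqref{tame} and \eqref{descent},
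\begin{align*}
W(\xi_k,z_k)&\leq W(\xi_{k+1},z_k)+r_k\|\xi_{k+1}-\xi_k\|\\
&\leq W(\xi_{k+1},z_{k+1})+2Kr_k(2R+3V_0)^\alpha+\lambda^{-1}\big(g^*(\xi_k)-g^*(\xi_{k+1})\big).
\end{align*}
Since $z_k\to0$, $\langle\xi_k,z_k\rangle\to0$ and $f(0)>0$, we have $\limsup_kW(\xi_k,z_k)\leq0$. Summing over $k$,
\[
W(\xi_0,z_0)\leq\Big(1+\frac t2\Big)g^*(\xi_0)+r_0\,\frac{2K}{1-\lambda}(2R+3V_0)^\alpha.
\]
As $\alpha<1$, there is $C_t$ such that $\frac{2K}{1-\lambda}(2R+3V)^\alpha\leq\frac{t}{2R}V+C_t$ for all $V\geq0$. The last term above is therefore at most $\frac t2V_0+C_tr_0$. This says that $Q_t(\xi_0,z_0,r_0)\leq C_t$.

\medskip\noindent\emph{Step 3: an upper bound for $E(t)$.}
Fix $t\in(0,1)$. For given $(z,r)$, the function $Q_t(\cdot,z,r)$, extended by $-\infty$ outside $\dom g^*$, is concave and upper semicontinuous. By \eqref{mono} and Step 2, it tends to $-\infty$ at infinity. So it has a maximizer $\xi$, and Proposition \ref{dual} gives $y$ with $\xi\in\partial g(y)$ and $\|(1+t)y-z\|\leq tr/2$. Hence
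\[
\|y\|\leq r':=\frac{1+t/2}{1+t}\,r<r,\qquad\|y-z\|\leq2tr.
\]
With $z'$ from Step 1, the triple $(\xi,z',r')$ is admissible, and
$rQ_t(\xi,z,r)\leq r'Q_t(\xi,z',r')+2tr\,\omega(\|\xi\|,2Rt)$. Thus
\[
Q_t(\xi,z,r)\leq\frac{1+t/2}{1+t}E(t)+2t\,\omega(\|\xi\|,2Rt).
\]
Choose admissible triples $(\xi_n,z_n,r_n)$ along which $Q_t\to E(t)$, where $\xi_n$ maximizes $Q_t(\cdot,z_n,r_n)$. Passing to the limit and using $4(1+t)\leq8$, we obtain
\begin{equation}\label{key}
E(t)\leq8\,\omega(P,2Rt)\quad\text{whenever }\|\xi_n\|\leq P\text{ for all large }n.
\end{equation}

\noindent\emph{Step 4: $E\leq0$.}
Under (B), the set $\partial g(B_R)$ is bounded, say by $L$, and it contains every $\xi_n$. So $E(t)\leq8\omega(L,2Rt)\to0$ as $t\to0$. Since $E$ is nonincreasing, $E\leq0$.

Assume (A). The finite convex function $E$ is locally Lipschitz on $(0,1)$. By \eqref{mono},
\[
\limsup_n\|\xi_n\|\leq2\,\frac{E(t')-E(t)}{t-t'}\quad\text{for }0<t'<t.
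\]
Wherever $E'(t)$ exists, we may therefore take $P=1+2|E'(t)|$ in \eqref{key}. With \eqref{tame}, this gives
\[
E(t)\leq8K\big(4Rt\,(1-E'(t))\big)^\alpha\quad\text{for almost every }t\in(0,1).
\]
Suppose that $E(t_0)>0$ for some $t_0$. Then $E\geq E(t_0)$ on $(0,t_0)$, and there is $c>0$ with $t-tE'(t)\geq2cE(t)^{1/\alpha}$ almost everywhere on this interval. Pick $t_1\in(0,t_0)$ with $t_1\leq cE(t_0)^{1/\alpha}$. Then $-tE'(t)\geq cE(t)^{1/\alpha}$ almost everywhere on $(0,t_1)$. Integrating,
\[
E(t_1)^{1-1/\alpha}\geq E(t_1)^{1-1/\alpha}-E(t)^{1-1/\alpha}\geq c\Big(\frac1\alpha-1\Big)\log\frac{t_1}t\quad\text{for }0<t<t_1.
\]
This is impossible as $t\to0$, so again $E\leq0$.

Finally, let $t\to0$ in $Q_t(\xi,z,R)\leq0$ and take the supremum over $\xi$. We get $g(z)\leq f(z)$ for all $z\in B_R\cap\dom f$, and $R$ is arbitrarily large.
\end{proof}

Conditions (A) and (B) are unchanged if $X$ is given an equivalent norm while $\theta$ is kept fixed. So the distances in \eqref{hyp} may be measured in any equivalent norm.

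\section{Determination of convex functions}\label{Determination}

\begin{Theorem}\label{det}
Let $\theta$ be a kernel on a reflexive space $X$, $f,g\in\Gamma_0(X)$ and $x_0\in\dom f\cap\dom g$. Assume either that $\theta$ is tame, or that $X$ is uniformly smooth, $\theta=\frac12\|\cdot\|^2$, and $f,g$ are bounded on bounded sets. The following are equivalent:
\begin{itemize}
\item[(i)] $\dist(x_0,\Prox^\theta_f(x))=\dist(x_0,\Prox^\theta_g(x))$ for all $x\in X$;
\item[(ii)] $f-f(x_0)=g-g(x_0)$;
\item[(iii)] $\partial f=\partial g$;
\item[(iv)] $\Prox^\theta_f=\Prox^\theta_g$.
\end{itemize}
\end{Theorem}

\begin{proof}
In the second case $D(v,h)\leq\|J(v+h)-Jv\|\,\|h\|$, so (B) holds for both functions. Two applications of Theorem \ref{comp} give (i)$\Rightarrow$(ii). Formula \eqref{opt} gives (iii)$\Rightarrow$(iv), and (ii)$\Rightarrow$(iii) and (iv)$\Rightarrow$(i) are immediate.
\end{proof}

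With Proposition \ref{power} for $\gamma=2$, this proves Theorem \ref{intro}(a). We now turn to sharpness for the quadratic kernel. Smoothness of the norm is needed even for linear functions.

\begin{example}\label{nonsmooth}
Suppose that $\theta=\frac12\|\cdot\|^2$ has two distinct subgradients $\xi_0,\xi_1$ at some point. For $0<\lambda<1$, put $\xi_\lambda=(1-\lambda)\xi_0+\lambda\xi_1$. Since $\theta-\xi_0$ and $\theta-\xi_1$ have a common minimizer, $\argmin(\theta-\xi_\lambda)$ is the set $M$ of their common minimizers. Thus $\Prox_{\xi_\lambda}(x)=x-M$ does not depend on $\lambda$.
\end{example}

For smooth norms in the plane, Theorem \ref{det} shows that a counterexample must take the value $+\infty$. In ours, the equality of norms becomes a Hamilton--Jacobi equation for a conjugate function, whose characteristics escape to infinity.

\begin{Theorem}\label{counter}
Equip $\R^2$ with the norm given by $\|y\|^p=N(y):=n(y)+|y_2|^p$, where either
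\begin{itemize}
\item[(I)] $1<p<3/2$ and $n(y)=\frac23|y_1-y_2|^p+\frac13|y_1+2y_2|^p$, or
\item[(II)] $1<p<\sqrt2$ and $n(y)=|y_1|^p$.
\end{itemize}
There are $f,g\in\Gamma_0(\R^2)$ with $f(0)=g(0)=0$ and $f\neq g$ such that $\|\prox_f(x)\|=\|\prox_g(x)\|$ for all $x$.
\end{Theorem}

\begin{proof}
Put $m=1/(p-1)>2$. The norm is smooth and strictly convex, so $J=\frac1pN^{2/p-1}\nabla N$ is a positively homogeneous bijection. We will often use that
\begin{equation}\label{incr}
N(-u,\zeta)\text{ is strictly increasing in each of the variables }u\geq0,\ \zeta>0.
\end{equation}
This is clear in case (II). In case (I), $N(-u,\zeta)=\zeta^p+\frac23(u+\zeta)^p+\frac13|2\zeta-u|^p$ and $-(u+\zeta)\leq2\zeta-u\leq2(u+\zeta)$. So the derivative in $\zeta$ is at least $p\zeta^{p-1}$, and the derivative in $u$ is at least $\frac p3(2-2^{p-1})(u+\zeta)^{p-1}>0$.

\medskip\noindent\emph{Step 1: the mapping $J^{-1}$ near the first axis.}
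Call a function of $\eta$ \emph{flat} if it is $C^2$ near $0$ and its $j$th derivative is $O(|\eta|^{m-j})$ for $j=0,1,2$. An example is $e(\eta)=\operatorname{sgn}(\eta)|\eta|^m$. In both cases $n$ is smooth near $(1,0)$, with $n(1,0)=1$ and $\nabla n(1,0)=(p,0)$. Since $|e(\eta)|^{p-1}=|\eta|$,
\[
J(1,e(\eta))=\big(1+\phi_1(\eta),\ \eta+\phi_2(\eta)\big)\quad\text{with }\phi_1,\phi_2\text{ flat}.
\]
The map $\eta\mapsto\sigma=(\eta+\phi_2)/(1+\phi_1)$ is an increasing $C^2$ diffeomorphism near $0$ that fixes $0$. Hence $J^{-1}(1,\sigma)=(1,e(\eta))/(1+\phi_1(\eta))=(1,0)+k(\sigma)$, where $k=(k_1,k_2)$ is flat and $k_2(\sigma)\geq0$ for $\sigma\geq0$.

We write $\cO(s^{-\mu})$ for a $C^2$ function, defined for large $s$ and $(a,\zeta,w)\in[-3,3]\times[\frac12,6]\times[\frac12,2]$, whose derivatives of orders $0,1,2$ in the variables $(\log s,a,\zeta,w)$ are bounded by $Cs^{-\mu}$. With $\kappa(s,a)=s\,k(a/s)$, homogeneity and flatness give
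\begin{equation}\label{Jinv}
J^{-1}(s,a)=(s+\kappa_1,\kappa_2),\qquad\kappa=\cO(s^{1-m}).
\end{equation}
Moreover, $\kappa$ and $\partial_a\kappa$ vanish at $a=0$, and $\kappa_2\geq0$ for $a\geq0$.

\medskip\noindent\emph{Step 2: the Hamiltonian.}
Choose $\delta>0$ and $0<\nu\leq2$ such that
\[
\nu\leq m-2-\delta\quad\text{in case (I)},\qquad\nu\leq m-1-p(1+\delta)\quad\text{in case (II)}.
\]
The second choice is possible because $m-1-p=(2-p^2)/(p-1)>0$. Let $b(s)=s^{-1-\delta}$. We solve for $u$ the equation
\begin{equation}\label{match}
N(-u,\zeta)=N\big(-b(s-u+\kappa_1(s,a)),\ \zeta+\kappa_2(s,a)\big).
\end{equation}
Write $b=b(s)$ and $u=bw$ with $w\in[\frac12,2]$. Then $b(s-u+\kappa_1)=(1+\varepsilon)b$, where
\[
\varepsilon=\big(1+(\kappa_1-bw)/s\big)^{-1-\delta}-1=\cO(s^{-2}).
\]
In case (I), $N$ is smooth with $\partial_1N<0$ near $\{0\}\times[\frac12,6]$. Subtracting $N(-b,\zeta)$ from both sides of \eqref{match} and integrating along segments turns it into
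\[
b(w-1)A=b\,\varepsilon\,\cO(1)+\kappa_2\,\cO(1),\qquad A=-\int_0^1\partial_1N\big(-b-\tau(w-1)b,\zeta\big)\,d\tau,
\]
where $A=\cO(1)$ is bounded away from $0$ for large $s$. In case (II), \eqref{match} reads
\[
w=\Big[(1+\varepsilon)^p+b^{-p}\big((\zeta+\kappa_2)^p-\zeta^p\big)\Big]^{1/p}.
\]
In both cases, by \eqref{Jinv} and the choice of $\nu$, equation \eqref{match} is equivalent to $w=1+T(s,a,\zeta,w)$ with $T=\cO(s^{-\nu})$. For large $s$, the right side is a contraction of $[\frac12,2]$ into its interior. Its unique fixed point is a $C^2$ function of $(s,a,\zeta)$ by the implicit function theorem, and differentiating the equation twice gives $w-1=\cO(s^{-\nu})$. So \eqref{match} has exactly one solution $u$ in $[b/2,2b]$, namely
\begin{equation}\label{U}
U(s,a,\zeta)=s^{-1-\delta}\big(1+\cO(s^{-\nu})\big).
\end{equation}
At $a=0$, \eqref{incr} reduces \eqref{match} to $u=b(s-u)$, which does not involve $\zeta$. Also, $T$ depends on $a$ only through $\kappa$, so $\partial_aT=0$ at $a=0$. Therefore
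\begin{equation}\label{axis}
U(s,0,\zeta)=U_0(s),\qquad U_0(s)=b(s-U_0(s)),\qquad U_a(s,0,\zeta)=U_\zeta(s,0,\zeta)=0.
\end{equation}

\noindent\emph{Step 3: a convex solution of $F_s+U(s,a,F_a)=0$.}
We take $s_0$ sufficiently large; the constants $C$ below do not depend on it. In particular, $|\kappa_1|+2b(s)\leq1$ for $s\geq s_0$. For $|c|\leq2$, consider the system
\[
\frac{d\mathsf a}{ds}=U_\zeta(s,\mathsf a,\mathsf z),\qquad\frac{d\mathsf z}{ds}=-U_a(s,\mathsf a,\mathsf z),\qquad(\mathsf a,\mathsf z)(s_0)=(c,3+c).
\]
By \eqref{U}, the vector field and its first derivatives in $(a,\zeta)$ are bounded by $Cs^{-1-\delta}$. The integral of this bound over $[s_0,\infty)$ tends to $0$ as $s_0\to\infty$. So the solutions exist for all $s\geq s_0$, and each coordinate moves by at most $1/4$. Gronwall's inequality gives $\partial_c\mathsf a,\partial_c\mathsf z\in[\frac34,\frac54]$. Hence $Z(s,\mathsf a(s,c))=\mathsf z(s,c)$ defines a $C^1$ function on $\Sigma=[s_0,\infty)\times[0,1]$ with
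\[
\tfrac12\leq Z_a\leq2,\qquad Z_s=-U_a-U_\zeta Z_a,\qquad Z(s,0)=3.
\]
The last equality holds because, by \eqref{axis}, the solution with $c=0$ is constant. The middle one says that the form $-U(s,a,Z)\,ds+Z\,da$ is closed. So there is $F\in C^2(\Sigma)$ with
\[
\nabla F=\big(-U(s,a,Z),\ Z\big).
\]
We have $F_{aa}\geq\frac12$ and $|F_{sa}|=|Z_s|\leq Cs^{-1-\delta}$. By \eqref{U},
\[
F_{ss}=-U_s-U_\zeta Z_s\geq(1+\delta-Cs^{-\nu}-Cs^{-\delta})\,s^{-2-\delta}\geq s^{-2-\delta}.
\]
Thus $F_{ss}F_{aa}>F_{sa}^2$ for large $s_0$, and $F$ is convex. It is bounded, since $b$ is integrable at infinity, and it is increasing in $a$. We normalize it so that $\inf_\Sigma F=\inf_sF(s,0)=0$.

Extend $F$ by $+\infty$ outside $\Sigma$. Let $G$ equal $F$ on $[s_0,\infty)\times\{0\}$ and $+\infty$ elsewhere. Put $f_0=F^*$ and $g_0=G^*$, so that $f_0(0)=g_0(0)=0$. Since $F(s,a)\leq F(s,0)+3a+a^2$ on $\Sigma$,
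\begin{equation}\label{differ}
g_0(0,\zeta)=0<\max_{0\leq a\leq1}\big((\zeta-3)a-a^2\big)\leq f_0(0,\zeta)\quad\text{for }\zeta>3.
\end{equation}

\noindent\emph{Step 4: the proximal mappings.}
Let $\beta=b(s_0+2)/2$ and $R=\min\{\|(-\beta,3)\|,\|(0,\frac72)\|\}$. By \eqref{incr}, $R>\|(0,3)\|$. Fix $x\in\R^2$, and let $y=\prox_{g_0}(x)$ and $z=\prox_{f_0}(x)$. We claim that
\begin{equation}\label{trunc}
\min\{R,\|y\|\}=\min\{R,\|z\|\}.
\end{equation}
By \eqref{opt} and \eqref{Jinv}, $x-y=(S,0)$ with $S\geq s_0$ and $y\in\partial G(S,0)$. If $S>s_0$, then $-y_1=U_0(S)=b(x_1)$ by \eqref{axis}. If $S=s_0$, then $-y_1\geq U_0(s_0)\geq\beta$ and $x_1<s_0$. Consequently,
\begin{equation}\label{proxg}
y_2=x_2,\qquad y_1<0,\qquad y_1=-b(x_1)\ \text{ if }x_1\geq s_0,\qquad y_1\leq-\beta\ \text{ if }x_1\leq s_0+2.
\end{equation}
Now write $z=(-u,\zeta)$ and $(s,a)=J(x-z)$. Then $(s,a)\in\Sigma$, $z\in\partial F(s,a)$ and
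\[
x=(s-u+\kappa_1,\ \zeta+\kappa_2).
\]
If $a=0$, then $z\in\partial G(s,0)$, because $G\geq F$ with equality at $(s,0)$. In that case $z=y$ by \eqref{opt}.

Suppose $a>0$. As $z-\nabla F(s,a)$ is an outer normal to $\Sigma$ at $(s,a)$, we have $u\geq U(s,a,Z)\geq b(s)/2$ and $x_2\geq\zeta\geq Z\geq3+a/2$. Three cases remain.
\begin{itemize}
\item If $a=1$, then $y_2\geq\zeta\geq7/2$. Both norms are at least $R$ by \eqref{incr}.
\item If $s\leq s_0+1$, then $u\geq\beta$ and $x_1\leq s_0+2$, so $y_1\leq-\beta$. Again both norms are at least $R$.
\item If $a<1$ and $s>s_0+1$, then $(s,a)$ is interior to $\Sigma$. So $u=U(s,a,\zeta)\leq2b(s)$, and $x_1\geq s_0$. By \eqref{proxg}, equation \eqref{match} says exactly that $N(z)=N(y)$.
\end{itemize}
This proves \eqref{trunc}.

Finally, let $f$ and $g$ equal $f_0$ and $g_0$ on $B_R$, and $+\infty$ elsewhere. If $\|z\|\leq R$, then $\prox_f(x)=z$. Otherwise $\|\prox_f(x)\|=R$, since a minimizer in the open ball would minimize the convex function $f_0+\frac12\|x-\cdot\|^2$ globally. So $\|\prox_f(x)\|=\min\{R,\|z\|\}$, and likewise $\|\prox_g(x)\|=\min\{R,\|y\|\}$. These agree by \eqref{trunc}. But $f\neq g$, by \eqref{differ} and $R>\|(0,3)\|$.
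\end{proof}

The plane in case (I) embeds isometrically in $\ell^p_3$, which proves Theorem \ref{intro}(b). For (c), regard the functions of case (II) as functions of the first two coordinates of $\ell^p_n$ or $\ell^p$. Their proximal mappings act as before on these coordinates and leave the others unchanged, so their norms still agree.

We obtain two characterizations.

\begin{corollary}
Let $1<p<\infty$ and $\dim L^p(\mu)\geq3$. All closed subspaces of $L^p(\mu)$ have the proximal determination property if and only if $p\geq3/2$. For the kernel $\frac1p\|\cdot\|^p$, the equivalences of Theorem \ref{det} hold in all these subspaces for every $p$.
\end{corollary}

\begin{proof}
The first assertion follows from Theorem \ref{intro}, since $L^p(\mu)$ contains $\ell^p_3$ isometrically. The second follows from Proposition \ref{power} with $\gamma=p$, since $\min\{p,2\}\geq2-1/p$.
\end{proof}

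\begin{corollary}
Let $\dim X<\infty$. The function $\dist(0,\Prox_f(\cdot))$ determines $f$ up to a constant within the class of real-valued convex functions if and only if the norm of $X$ is smooth.
\end{corollary}

\begin{proof}
In finite dimensions, smooth norms are uniformly smooth, and real-valued convex functions are bounded on bounded sets. Apply Theorem \ref{det} and Example \ref{nonsmooth}.
\end{proof}

We do not know whether $\ell^p$ itself has the proximal determination property when $\sqrt2\leq p<3/2$, or whether $L^p[0,1]$ has it for some $p\in(1,3/2)$.

\end{document}
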